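\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}[theorem]{LEMMA}
\newtheorem{corollary}[theorem]{COROLLARY}
\newtheorem{remark}[theorem]{REMARK}
\newtheorem{definition}[theorem]{DEFINITION}

\newcommand{\cv}[1]{#1\breve{\ }}
\newcommand{\comp}{\mathbin{;}}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\Sat}{\operatorname{Sat}}
\newcommand{\Rest}{\mathsf{rest}}
\newcommand{\Top}{\mathsf{top}}

\title{Qualitative calculi as fragments of finite relation algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The composition table of a qualitative calculus need not determine which constraint networks have solutions in the intended domain. We show that finitely many extra relations repair this, subject to one necessary condition. Let $\A$ be a finite non-associative algebra with a fixed qualitative representation. The networks with no solution in that representation are recursively enumerable if and only if $\A$ can be placed inside a finite relation algebra $\B$, preserving union, intersection, identity and converse, so that a network over $\A$ has a solution in the fixed representation exactly when it has one in some strong representation of $\B$. If the identity of $\A$ is an atom, then $\B$ can be chosen integral, with $\A$ as its restriction to a set of atoms. In general the top element of $\A$ cannot be the top element of $\B$.

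The same construction determines the complexities that occur when the labels of networks come from a subclass of a finite relation algebra. Every language with recursively enumerable complement is polynomial-time Turing equivalent to strong satisfiability over some subclass of a finite integral relation algebra. The subclass contains the universal relation and is closed under converse, intersection and composition. Hence, unless ${\bf P}={\bf NP}$, the dichotomy known for subclasses of the Allen Interval Algebra fails for subclasses of finite relation algebras in general, even within {\bf NP}.
\end{abstract}

\maketitle

\section{Introduction}

Three closed discs can be drawn in the plane so that each touches the others from outside. So can four. Five cannot, because joining their centres would give a plane drawing of $K_5$. A system that reasons about discs by means of a composition table does not notice the difference. The table records which relations can hold among three objects, and in a network of five mutually touching discs every triangle is acceptable.

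This is a common situation in qualitative reasoning. One chooses a domain and finitely many binary relations on it, and tabulates their \emph{weak composition}, the least available relation containing the true composition. The table may miss facts about larger configurations. It may also assert too much if it is read as true composition, and it need not be associative. For these reasons qualitative calculi have come to be treated as a generalisation of Tarski's relation algebras \cite{LR04}. Hirsch, Jackson and Kowalski \cite{HJK} give the generalisation an algebraic foundation. They call an interpretation with weak composition a \emph{qualitative representation}, and one with true composition a \emph{strong representation}.

In this article we go in the opposite direction. We show that a finite table of true compositions, on a larger set of relations, can say everything about which networks of discs are satisfiable. No geometry is involved in the proof. It applies to any finite calculus whose unsatisfiable networks can be listed by an algorithm.

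\subsection{Fixed representations and finite tables}
Section~1.1 of \cite{HJK} distinguishes two questions about a network: whether it has a solution in one fixed representation, and whether it has a solution in some representation of the algebra. The first can depend on the whole of an infinite domain. The second depends only on a finite table.

Our main result, Theorem~\ref{thm:embed}, says exactly when a question of the first kind is also one of the second kind. Suppose that the networks over a finite algebra $\A$ which are unsatisfiable in a fixed qualitative representation form a recursively enumerable set. Then the relations of $\A$ can be identified with elements of a finite relation algebra $\B$, so that a network is satisfiable in the fixed representation if and only if the same network is satisfiable in some strong representation of $\B$. No nodes are added to the network. The enumerability condition is necessary. When the identity is an atom, as is traditionally assumed, $\B$ is obtained just by adding atoms, and deleting them from its composition table gives back the weak composition table of $\A$.

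The old universal relation now means ``related by one of the old atoms'', and it may lie strictly below the top element of $\B$. Remark~\ref{rem:top} shows that this cannot be avoided.

Our second result concerns networks whose labels are restricted to a \emph{subclass} of a relation algebra. Here we insist that the true top element is an available label, so that any pair of nodes may be left unconstrained. Theorem~\ref{thm:subclass} shows that, up to polynomial-time Turing equivalence, the strong satisfiability problems for subclasses of finite integral relation algebras are precisely the problems with recursively enumerable complement. In particular, if ${\bf P}\neq{\bf NP}$, one of them is in {\bf NP} but is neither in {\bf P} nor {\bf NP-complete}. We do not settle the corresponding question for networks labelled by arbitrary elements of the algebra.

\subsection{Historical remarks}
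Classifying subclasses is a long-standing part of qualitative reasoning. Satisfiability is in {\bf P} or {\bf NP-complete} for every subclass of RCC5 \cite{JD97} and of the Allen Interval Algebra \cite{KJJ03}. Hirsch \cite{Hir96} asked for a classification of whole relation algebras. Dichotomies are known, for instance, for symmetric algebras with a flexible atom \cite{BK22} and for algebras with at most four atoms \cite{BJKKW}.

The closest earlier result is Hirsch's finite relation algebra with an undecidable network satisfaction problem \cite{Hir99}. Like the proof that representability is undecidable \cite{HH01}, it encodes tilings in representations. Bodirsky and Kn\"auer \cite{BK23} deduced from these two results that tractability is undecidable. Thus the idea that a representation can be forced to contain a computation is not new. What we add is a way to apply any enumeration algorithm to any network, and to exclude only the networks that it lists. Bodirsky and Grohe \cite{BG08} showed that constraint problems over arbitrary infinite structures have arbitrary complexity; in that result the structure need not be described by a finite table.

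Maddux \cite{Ma82} proved that every weakly associative algebra embeds in a relativisation of a representable relation algebra. That theorem does not prescribe which networks are satisfiable. The form of Theorem~\ref{thm:embed} is modelled on Higman's embedding theorem for groups \cite{Hig61}, and on finite axiomatisability with additional predicates \cite{Kle52,CV58}. The latter supplies a finite first-order theory. For a finite relation algebra we need more: three-variable axioms, and a model in which repeated composition produces only finitely many relations. We obtain the model by amalgamation over closed sets, a standard method in model theory. The closure we use is borrowed from free projective planes \cite{Hal43}.

\subsection{Notation}
The operations of an abstract algebra are written $+,\cdot,-,0,1,1',\cv{},\comp$, and $0'=-1'$. Composition binds more tightly than $\cdot$. Composition of concrete relations is written $\circ$. Atoms below $1'$ are \emph{subidentity atoms} and the others are \emph{diversity atoms}. A set is \emph{co-r.e.} if its complement is recursively enumerable. Bases of representations and cliques of graphs are non-empty.

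\section{Background}\label{sec:background}

We follow the terminology of \cite{HJK}. A \emph{non-associative algebra} satisfies the axioms of relation algebra, except possibly associativity of $\comp$. A relation algebra is \emph{integral} if $1'$ is an atom. A \emph{herd} on $D$ is a boolean algebra of subsets of $D\times D$, with top element $D\times D$, that contains the identity relation and is closed under converse.

\begin{definition}
A \emph{qualitative representation} of a non-associative algebra $\A$ is a bijection $\phi$ onto a herd, preserving the boolean operations, identity and converse, such that $(a\comp b)^\phi$ is the least member of the herd containing $a^\phi\circ b^\phi$. It is \emph{strong} if always $(a\comp b)^\phi=a^\phi\circ b^\phi$.

A \emph{network} over $\A$ is a finite set $X$ with a map $\lambda\colon X\times X\to\A$. It is \emph{satisfiable in} $\phi$ if there is a map $f$ from $X$ to the base with $(f(x),f(y))\in\lambda(x,y)^\phi$ for all $x,y$. It is \emph{strongly satisfiable} if it is satisfiable in some strong representation.
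\end{definition}

Every finite herd is the image of a qualitative representation. For atoms $a,b,c$, the definition gives $c\le a\comp b$ if and only if $c^\phi$ meets $a^\phi\circ b^\phi$.

\begin{lemma}\label{lem:core}
The strongly satisfiable networks over a finite relation algebra form a co-r.e.\ set.
\end{lemma}
\begin{proof}
Take a binary predicate for each element. One first-order sentence says that the predicates form a strong representation, and an existential sentence says that a given network is satisfied. Inconsistency of their conjunction is recursively enumerable, by the completeness theorem.
\end{proof}

We will need atomic networks in which some labels are missing.

\begin{definition}
Let $\A$ be a finite non-associative algebra. An \emph{$\A$-graph} is a set $G$ of \emph{points} with a partial map $\lambda$ from $G\times G$ to the atoms of $\A$, such that
\begin{enumerate}
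\item $\lambda(x,x)$ is always defined and is a subidentity atom,
\item if $x\ne y$ and $\lambda(x,y)$ is defined, then it is a diversity atom and $\lambda(y,x)$ is its converse.
\end{enumerate}
It is \emph{complete} if $\lambda$ is total. A \emph{clique} is a complete induced subgraph.

A \emph{fragment map} from $\A$ to a relation algebra $\B$ is an injection $h$ that preserves $0$, $+$, $\cdot$, $1'$ and converse.
\end{definition}

Given a fragment map $h$, each strong representation $\theta$ of $\B$ defines an $\A$-graph $G(\theta)$ on its base: for an atom $a$, put $\lambda(x,y)=a$ when $(x,y)\in h(a)^\theta$. The label is defined precisely when $(x,y)\in h(1)^\theta$. Our aim is to choose $\B$ so as to control the cliques of all the graphs $G(\theta)$.

\section{Coloured graphs and relation algebras}\label{sec:graphs}

In this section we extend a coloured graph to a strong representation of a finite relation algebra. Many witnesses for compositions have to be added, and we must keep track of the pairs that this creates.

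Fix finite sets of vertex colours and edge colours, and an involution on the edge colours. Fix also a set of \emph{skeletal} edge colours, closed under the involution. A \emph{coloured graph} is a simple graph with a vertex colour on each vertex and an edge colour $c(x,y)$ on each ordered pair of adjacent vertices, where the involution takes $c(x,y)$ to $c(y,x)$. Its \emph{skeleton} consists of the edges with skeletal colours.

\begin{definition}
A coloured graph is \emph{sparse} if, in its skeleton, there is no triangle and any two distinct vertices have at most two common neighbours.

The \emph{trace} of a pair $(x,y)$ of distinct non-adjacent vertices is
\[
\{(c(x,v),c(v,y)) : v\text{ is adjacent to both }x\text{ and }y\}.
\]
Such a pair is \emph{thin} if its trace has at most four members, at most one of which has a skeletal first component.
\end{definition}

Only the skeleton of a sparse graph is restricted; the graph itself may be complete.

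Call a set $C$ of vertices \emph{closed} if every vertex outside $C$ has at most one skeleton neighbour in $C$. In a sparse graph, let $\cl(x,x)=\{x\}$, and for $x\neq y$ let $\cl(x,y)$ consist of $x$, $y$ and their common skeleton neighbours. This set has at most four elements, and it is closed. Indeed, an outside vertex cannot be joined in the skeleton to both $x$ and $y$. If it were joined to one of them and to a common neighbour, there would be a triangle. If it were joined to two common neighbours $z,z'$, then $z,z'$ would have three common neighbours.

Pairs $(x,y)$ and $(x',y')$, possibly in different sparse graphs, have the same \emph{type} if there is an isomorphism of coloured graphs $\cl(x,y)\to\cl(x',y')$ that takes $x$ to $x'$ and $y$ to $y'$ and preserves the traces of non-adjacent pairs. These traces are computed in the whole graphs. There are finitely many types. The type $\tp(x,y)$ determines $\tp(y,x)$, whether $x=y$, and whether $(x,y)$ is thin.

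\begin{theorem}\label{thm:complete}
Every non-empty countable sparse coloured graph $M$ is an induced subgraph of a countable sparse coloured graph $N$ such that
\begin{enumerate}
\item\label{c:tri} every clique of $N$ with at most three vertices is isomorphic to a clique of $M$,
\item\label{c:pair} every pair in $N$ either is thin or has a type that occurs in $M$,
\item\label{c:alg} the unions of type classes of $N\times N$ form a finite herd closed under $\circ$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call a countable sparse graph \emph{admissible} if it satisfies \eqref{c:tri} and \eqref{c:pair}. Thus $M$ is admissible. Write $U\sqsubseteq V$ if $U$ is a closed induced subgraph of $V$ and each non-adjacent pair of $U$ has the same trace in both graphs. In that case pairs of $U$ have the same closures, hence the same types, in $U$ and $V$. The relation $\sqsubseteq$ is transitive. If $N_0\sqsubseteq N_1\sqsubseteq\cdots$ are admissible, then their union $N$ is admissible and $N_i\sqsubseteq N$, since any finitely many vertices of $N$ lie in some $N_j$.

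Let $U,V$ be admissible, and suppose that $(x,y)$ in $U$ has the same type as $(x',y')$ in $V$. Take disjoint copies of $U$ and $V$, and identify $\cl(x,y)$ with $\cl(x',y')$ by an isomorphism witnessing this. Call the common part $C$. Let $W=U\cup V$, with no further edges. We claim that $W$ is admissible and $U,V\sqsubseteq W$.

The two graphs agree on $C$, so $U$ is an induced subgraph of $W$. A vertex of $V\setminus C$ has no neighbour in $U\setminus C$, and it has at most one skeleton neighbour in $C$ because $C$ is closed in $V$. So $U$ is closed in $W$. If a non-adjacent pair of $U$ has a common neighbour in $V\setminus C$, then the pair lies in $C$. Its traces in $U$ and $V$ are then equal, so the neighbour contributes nothing new. Hence $U\sqsubseteq W$, and by symmetry $V\sqsubseteq W$.

Now consider $u\in U\setminus C$ and $v\in V\setminus C$. They are not adjacent, and their common neighbours lie in $C$, which has at most four elements. Each of $u,v$ has at most one skeleton neighbour in $C$. Therefore $(u,v)$ and $(v,u)$ are thin, and $u,v$ have at most one common skeleton neighbour. Every other pair lies in $U$ or $V$ and gains no common skeleton neighbour, and every clique lies in $U$ or $V$. So $W$ is sparse and satisfies \eqref{c:tri} and \eqref{c:pair}, as claimed.

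Let $T$ be the finite set of all triples $(\tp(x,z),\tp(z,y),\tp(x,y))$ that occur in admissible graphs. Suppose that $U$ is admissible, $(\alpha,\beta,\gamma)\in T$, and $(x,y)$ has type $\gamma$ in $U$. Amalgamating $U$ with an admissible graph in which the triple occurs gives an admissible $W\sqsupseteq U$ with a vertex $z$ such that $\tp(x,z)=\alpha$ and $\tp(z,y)=\beta$. Each admissible graph presents countably many such tasks. So we can build a chain $M=N_0\sqsubseteq N_1\sqsubseteq\cdots$ in which every task is eventually carried out. Let $N$ be its union.

A pair of type $\gamma$ in $N$ lies in the composition of the classes $\alpha$ and $\beta$ if and only if $(\alpha,\beta,\gamma)\in T$. One direction holds by construction, and the other because $N$ is admissible. Hence a composition of type classes is a union of type classes. So are the identity relation and the converse of a type class, and \eqref{c:alg} follows.
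\end{proof}

\section{Stack machines}\label{sec:machines}

The graph $M$ to which we apply Theorem~\ref{thm:complete} will record the runs of a machine. We use a machine with two stacks. A configuration is then a state attached to a pair of objects, and a step involves only three objects.

Fix a finite non-associative algebra $\A$. A \emph{stack} over an $\A$-graph $G$ is a non-empty word $s=x_1\cdots x_n$ of points such that
\begin{enumerate}
\item its entries form a clique,
\item $x_i\ne x_{i+1}$ for $i<n$, and $x_1\neq x_3$ if $n\ge3$.
\end{enumerate}
The second condition will make $M$ sparse. We identify points with stacks of length one. We write $|s|=n$, and $s[i]=x_{n+1-i}$ for the $i$th entry from the top. Two stacks are \emph{compatible} if their entries together form a clique.

Let $k\geq 3$. The \emph{view} of a compatible pair $(s,t)$ records $\min(|s|,k)$, $\min(|t|,k)$, and the atoms
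\[
\lambda(s[i],s[j]),\qquad\lambda(s[i],t[j]),\qquad\lambda(t[i],t[j])
\]
for all $i,j\le k$ for which the entries exist. There are finitely many possible views. A view shows, through subidentity atoms, which of the visible entries are equal. In particular, for a point $u$ compatible with $s$, the view of $(s,u)$ determines whether $su$ is a stack.

\begin{definition}
A \emph{stack machine} has a number $k\ge3$, a finite set of states including an initial state $q_0$ and an accepting state $q_+$, and finitely many instructions $(q,V,\mathit{act},q')$, where $q,q'$ are states and $V$ is a view.

A \emph{configuration} over $G$ is a triple $(q,s,t)$, where $s,t$ are compatible stacks of length at least $k$. The instruction applies to it if $V$ is the view of $(s,t)$. The action $\mathit{act}$ either does nothing, or removes the top entry of a specified stack, or appends a non-deterministically chosen point to a specified stack. The state becomes $q'$. The step is permitted only if the result is a configuration.

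A configuration is \emph{reachable} if it can be reached from some configuration with state $q_0$. The machine \emph{accepts} $G$ if a configuration with state $q_+$ is reachable.
\end{definition}

\begin{lemma}\label{lem:machine}
Let $\K$ be a co-r.e.\ class of finite complete $\A$-graphs, closed under isomorphism. There is a stack machine such that
\begin{enumerate}
\item every $\A$-graph that it accepts has a finite clique outside $\K$,
\item it accepts every finite complete $\A$-graph outside $\K$ with at least three points.
\end{enumerate}
\end{lemma}

\begin{proof}
First consider a non-deterministic one-tape Turing machine in which each cell holds a point as well as a tape symbol. A cell receives an arbitrary point when it is first used. Besides its ordinary moves, the machine can read the atom $\lambda(x,x)$ for the point in a cell, read the atom between the points in two neighbouring cells, and exchange these two points. Points are never overwritten.

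Its program is as follows. It marks a non-deterministically chosen number of consecutive cells, which hold $x_1,\ldots,x_n$, say. It reads each $\lambda(x_i,x_i)$. For each $i<j$ it carries $x_i$ next to $x_j$ by exchanges, reads $\lambda(x_i,x_j)$, and carries $x_i$ back. It records these atoms on a separate track, and abandons the run if two of the points are equal. It now has a description of the $\A$-graph on $\{x_1,\ldots,x_n\}$. It enumerates the complement of $\K$ and accepts if this graph appears.

We simulate this by a stack machine. The initial contents of the stacks are left in place, and above them we treat alternate entries as padding. So a significant entry is pushed by pushing two points. Over a complete graph with at least three points, any point $d$ can be pushed in this way: first push a point different from $d$ and from the present top entry, then push $d$.

After pushing a significant entry, the machine can test that it is equal to, or different from, any given visible entry. A branch that fails the test is given no applicable instruction. The machine can therefore copy visible points. It can also write a bit, as two significant entries that are equal or different. Represent a tape cell by a block of fixed length $m$, whose significant entries give its point and the bits of its symbol. Put $k=3m$. Then the top two cells of each stack remain visible while a further cell is being pushed.

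The rest is the usual simulation of a tape by two stacks. The machine begins by pushing an end marker cell on each stack. The used part of the tape is divided at the head, with the cells nearest the head uppermost. The head is moved, and a symbol rewritten, by copying the point of a cell into a new cell on the other stack and popping the original. When a further cell is needed at an end marker, a blank cell with an arbitrary point is pushed above the marker. Atoms are read from the view. To exchange points when the two top cells are $(\sigma,x)$ and $(\tau,y)$, the machine
\begin{itemize}
\item pushes $(\sigma,y)$ on the first stack and pops one cell from the second,
\item pushes $(\tau,x)$ and then $(\sigma,y)$ on the second stack,
\item pops two cells from the first stack, and moves $(\sigma,y)$ back to it.
\end{itemize}

In an accepting run over any $\A$-graph, the points $x_1,\ldots,x_n$ occur together in one configuration. They therefore form a clique, and the run verifies that it lies outside $\K$. Over a finite complete graph with at least three points every run of the Turing machine can be simulated, including one in which $x_1,\ldots,x_n$ list the whole graph. This proves both assertions.
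\end{proof}

\section{The embedding theorem}\label{sec:embedding}

We now combine the two constructions. Part~\eqref{k:gate} of the next theorem is needed only in Section~\ref{sec:nsp}.

\begin{theorem}\label{thm:cliques}
Let $\A$ be a finite non-trivial non-associative algebra, and let $\K$ be a co-r.e.\ class of finite complete $\A$-graphs, closed under isomorphism. Let $G$ be a countable $\A$-graph in which every atom occurs and every finite clique belongs to $\K$. Then there are a finite relation algebra $\B$ and a fragment map $h\colon\A\to\B$ with the following properties.
\begin{enumerate}
\item\label{k:some} $G$ is an induced subgraph of $G(\theta_0)$ for some strong representation $\theta_0$ of $\B$.
\item\label{k:all} For every strong representation $\theta$ of $\B$, every finite clique of $G(\theta)$ is in $\K$.
\item\label{k:atoms} If $1'$ is an atom of $\A$, then $h$ takes atoms to atoms, and so $\B$ is integral.
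\item\label{k:gate} Let $p_1,\ldots,p_5\le0'$ be pairwise disjoint elements of $\A$. Suppose that, in $G$, the label $\lambda(u,v)$ is defined whenever there are points $x_1,\ldots,x_5$ with $\lambda(u,x_i)\le p_i$ and $\lambda(v,x_i)\le p_i$ for all $i$. Then the same holds in every $G(\theta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the machine of Lemma~\ref{lem:machine}. It does not accept $G$.

\medskip\noindent\emph{The graph $M$.}
The vertices of $M$ are the stacks over $G$. Distinct stacks are adjacent if they are compatible. Define the following finitely many relations, where $1\le i,j\le k$, $a$ is an atom and $q$ is a state:
\begin{align*}
L_i(s)&\iff \min(|s|,k)=i,\\
E^a_{ij}(s,t)&\iff s,t\text{ are compatible, }|s|\geq i,\ |t|\geq j\text{ and }\lambda(s[i],t[j])=a,\\
\Rest(z,s)&\iff z=su\text{ for some point }u,\\
\Top(z,u)&\iff u\text{ is a point and }z=su\text{ for some stack }s,\\
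R_q(s,t)&\iff (q,s,t)\text{ is a reachable configuration}.
\end{align*}
The vertex colour of $s$ is the subidentity atom $\lambda(s[1],s[1])$. The colour of an edge $(s,t)$ is the set of atomic formulas in the variables $x,y$ that hold when $x=s$ and $y=t$. This includes formulas such as $L_i(x)$ and $R_q(y,y)$. So an edge colour determines the view of the edge and the colours of its ends. It is skeletal if it contains $\Rest$ or $\Top$, in either direction.

We check that $M$ is sparse. If $z=su$, where $s$ is a stack and $u$ is a point, call $s$ and $u$ the \emph{parents} of $z$, and $z$ their \emph{child}. The parents are distinct and shorter than $z$, and the skeleton joins each stack to its parents. In a skeleton triangle with longest vertex $su$, the other two vertices would be $s$ and $u$, so $u$ would be a parent of $s$. The definition of a stack excludes this.

Next let $v\neq w$ with $|v|\le|w|$, and count their common skeleton neighbours. If both are points, the only candidates are $vw$ and $wv$. If only $v$ is a point, a common neighbour is a child of $v$ and so is not a point. It must then be either $wv$ or the result of removing the top entry of $w$. If neither is a point, they have no common child, and a child of $w$ is too long to be a parent of $v$. Every common neighbour is then a parent of $w$. In each case there are at most two.

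\medskip\noindent\emph{The algebra $\B$.}
Apply Theorem~\ref{thm:complete} to obtain $N$. Let $\B$ be the algebra of unions of type classes, and $\theta_0$ its representation on $N$. Each edge colour is an element of $\B$, and each vertex colour is an element below $1'$.

For a subidentity atom $a$ of $\A$, let $h(a)$ be the vertex colour $a$. For a diversity atom $a$, let $h(a)$ be the sum of the edge colours containing $L_1(x)$, $L_1(y)$ and $E^a_{11}(x,y)$. These elements are pairwise disjoint, and they are non-zero because every atom occurs in $G$. They respect converse, and the vertex colours sum to $1'$. So they extend additively to a fragment map, and \eqref{k:some} holds.

Suppose that $1'$ is an atom of $\A$. There is then just one vertex colour, so $1'$ is a single type class. A pair in $h(a)$, for a diversity atom $a$, is adjacent and hence not thin. It therefore has the type in $M$ of a pair of points $(u,v)$ with $\lambda(u,v)=a$. Now $\cl(u,v)=\{u,v,uv,vu\}$ is a clique of $M$. No $R_q$ holds on it, since $k\ge3$, and the other relations on it are determined by $a$. Hence $h(a)$ is a single type class, which proves \eqref{k:atoms}.

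For \eqref{k:gate} it suffices to verify in $N$ that
\[
\prod_{i=1}^5\bigl(h(p_i)\comp\cv{h(p_i)}\bigr)\le h(1).
\]
Let $(u,v)$ belong to the left side, with $u\ne v$. If $u,v$ are not adjacent, their trace has at least five members, so the pair is not thin. The same trace then belongs to a non-adjacent pair of $M$. By the colours in the trace, that pair consists of points of $G$, and it contradicts the hypothesis of \eqref{k:gate}. So $u,v$ are adjacent. Together with a witness for $h(p_1)\comp\cv{h(p_1)}$ they form a triangle. It is isomorphic to a triangle of $M$, necessarily one consisting of points. Hence $(u,v)\in h(1)$.

\medskip\noindent\emph{Two laws of $\B$.}
Let $\rho$ and $\tau$ be the sums of the edge colours containing $\Rest(x,y)$ and $\Top(x,y)$, respectively. They are disjoint. Let $\pi$ be the sum of the colours of the edges $(s,u)$ of $M$ for which $u$ is a point and $su$ is a stack. Let $\kappa$ be the sum of $1'$ and all edge colours. We claim that
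\begin{align}
\pi&\le\cv{\rho}\comp\tau,\tag{I}\label{law:child}\\
(\rho\comp\kappa)\cdot(\tau\comp\kappa)&\le\kappa.\tag{II}\label{law:join}
\end{align}

A pair of $N$ in $\pi$ is adjacent, so it has the type of a pair $(s,u)$ of $M$ with the same colour. The colour determines the view, so $u$ is a point and $su$ is a stack. This stack lies in $\cl(s,u)$. The corresponding vertex of $N$ is the witness required by \eqref{law:child}.

For \eqref{law:join}, first observe that a stack compatible with both parents of a stack $z$ is compatible with $z$. So no non-adjacent pair of $M$ has in its trace both a member beginning with a colour below $\rho$ and a member beginning with a colour below $\tau$. No thin pair does either, since these would be two members with skeletal first components. By Theorem~\ref{thm:complete}\eqref{c:pair}, no non-adjacent pair of $N$ does. But a pair violating \eqref{law:join} would consist of distinct non-adjacent vertices, and its two witnesses would supply such members. This proves the claim.

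\medskip\noindent\emph{An arbitrary representation.}
It remains to prove \eqref{k:all}. Let $\theta$ be a strong representation of $\B$. The colours make its base into a coloured graph. Every clique of at most three vertices in this graph also occurs in $N$, because its occurrence is expressed by a product in $\B$ being non-zero. Hence it occurs in $M$.

Suppose that $X$ is a finite clique of $G(\theta)$ outside $\K$. By the preceding paragraph, cliques of $G(\theta)$ with one or two points occur in $G$. So $|X|\ge3$, and the machine accepts $X$.

Extend $X$ to a maximal clique $Q$ of the coloured graph. We interpret the relations of $M$ on $Q$ by reading them from the edge colours. Formulas about a single vertex can be read from any edge of $Q$ at that vertex. The choice of edge does not matter, because any two such edges lie in a triangle that occurs in $M$. Every substructure of $Q$ with at most three elements is now isomorphic to a clique of $M$. Consequently:
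\begin{quote}
$(\dagger)$ every universal sentence in three variables that holds on all cliques of $M$ holds in $Q$.
\end{quote}
Moreover:
\begin{quote}
$(\ddagger)$ if $s,u\in Q$ and $(s,u)\in\pi^\theta$, then some $z\in Q$ satisfies $\Rest(z,s)$ and $\Top(z,u)$.
\end{quote}
Indeed, \eqref{law:child} gives a point $z$ of the base with $(z,s)\in\rho^\theta$ and $(z,u)\in\tau^\theta$. For each $v\in Q$ the pairs $(s,v)$ and $(u,v)$ are in $\kappa^\theta$, so $(z,v)\in\kappa^\theta$ by \eqref{law:join}. Maximality gives $z\in Q$.

We define a map $f$ from the stacks over $X$ to $Q$ that preserves $L_i$, $E^a_{ij}$, $\Rest$ and $\Top$. On points let $f$ be the identity. It preserves these relations by the definition of $h$. Suppose that $f$ is defined, and preserves them, on stacks of length at most $n$, and let $su$ be a stack of length $n+1$. The vertices $f(s)$ and $u$ are distinct: either $s$ is a point different from $u$, or they satisfy different predicates $L_i$. The colour of $(f(s),u)$ records the view of $(s,u)$, so it lies below $\pi$. Choose $f(su)$ by $(\ddagger)$. Then $\Rest$ and $\Top$ are preserved. By $(\dagger)$, the following implications hold in $Q$:
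\begin{align*}
\Rest(z,s)\wedge L_i(s)&\to L_{\min(i+1,k)}(z),\\
\Top(z,u)\wedge E^a_{1j}(u,t)&\to E^a_{1j}(z,t),\\
\Rest(z,s)\wedge E^a_{ij}(s,t)&\to E^a_{i+1,j}(z,t)\qquad(i<k),\\
E^a_{ij}(s,t)&\to E^{\breve a}_{ji}(t,s).
\end{align*}
The first shows that the $L_i$ are preserved. The other three show that the $E^a_{ij}$ are preserved, by induction on the sum of the lengths of the two arguments. This completes the definition of $f$.

Finally, write each view $V$ as the conjunction $V(s,t)$ of the $L$ and $E$ formulas that describe it. By $(\dagger)$, the structure $Q$ satisfies
\[
L_k(s)\wedge L_k(t)\to R_{q_0}(s,t).
\]
For an instruction $(q,V,\mathit{act},q')$ that does nothing, pushes on the first stack, or pops the first stack, it likewise satisfies, respectively,
\begin{align*}
R_q(s,t)\wedge V(s,t)&\to R_{q'}(s,t),\\
R_q(s,t)\wedge V(s,t)\wedge\Rest(z,s)&\to R_{q'}(z,t),\\
R_q(s,t)\wedge V(s,t)\wedge\Rest(s,z)\wedge L_k(z)&\to R_{q'}(z,t),
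\end{align*}
and there are symmetric implications for the second stack. By induction along a run, $R_q(f(s),f(t))$ holds for every configuration $(q,s,t)$ reachable over $X$. As the machine accepts $X$, the relation $R_{q_+}$ is non-empty in $Q$. But it is empty in $M$, since the machine does not accept $G$. This contradicts $(\dagger)$ and proves \eqref{k:all}.
\end{proof}

We state the main theorem for a class of representations. A fixed representation is the case of a class with one member.

\begin{theorem}\label{thm:embed}
Let $\A$ be a finite non-associative algebra and $\Phi$ a non-empty class of qualitative representations of $\A$. The following are equivalent.
\begin{enumerate}
\item\label{e:core} The networks satisfiable in some member of $\Phi$ form a co-r.e.\ set.
\item\label{e:emb} There are a finite relation algebra $\B$ and a fragment map $h\colon\A\to\B$ such that a network $(X,\lambda)$ over $\A$ is satisfiable in some member of $\Phi$ if and only if $(X,h\circ\lambda)$ is strongly satisfiable over $\B$.
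\end{enumerate}
If these hold and $1'$ is an atom of $\A$, then we can choose $\B$ to be integral and $h$ to take atoms to atoms, with
\[
h(a\comp b)=(h(a)\comp h(b))\cdot h(1)\qquad\text{for all }a,b\in\A.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:core} gives \eqref{e:emb} $\Rightarrow$ \eqref{e:core}. Assume \eqref{e:core}. Each member of $\Phi$ makes its base into a complete $\A$-graph. Let $\K$ consist of the isomorphic copies of finite cliques of these graphs. A finite complete $\A$-graph is in $\K$ exactly when, as a network, it is satisfiable in a member of $\Phi$. So $\K$ is co-r.e. Let $G$ be the disjoint union of one copy of each member of $\K$, with no labels between copies. Every atom occurs in $G$, and all its cliques are in $\K$. Take $\B$ and $h$ from Theorem~\ref{thm:cliques}.

If $(X,\lambda)$ is satisfiable in a member of $\Phi$, then the image of a solution has a copy in $G$. So $(X,h\circ\lambda)$ is satisfiable in $\theta_0$. Conversely, take a solution of $(X,h\circ\lambda)$ in a strong representation $\theta$. All the labels lie below $h(1)$, so its image is a clique of $G(\theta)$. This clique belongs to $\K$, and so embeds in a member of $\Phi$. Composing the two maps gives a solution of $(X,\lambda)$.

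Now suppose that $1'$ is an atom. By Theorem~\ref{thm:cliques}\eqref{k:atoms}, only the displayed equation remains. For atoms $a,b,c$, consider the three-node network with $\lambda(x,y)=a$, $\lambda(y,z)=b$, $\lambda(x,z)=c$ and all other labels $1$. It is satisfiable in a member of $\Phi$ if and only if $c\le a\comp b$. Its image is strongly satisfiable if and only if $h(a)\comp h(b)$ meets the atom $h(c)$. This proves the equation for atoms, and additivity gives the rest.
\end{proof}

\begin{corollary}\label{cor:examples}
Let $\A$ be a finite non-associative algebra. An algebra $\B$ as in Theorem~\ref{thm:embed} exists in each of the following cases.
\begin{enumerate}
\item $\Phi$ consists of one qualitative representation whose base and relations are first-order definable, without parameters, in the real field.
\item $\Phi$ is the class of all qualitative representations of $\A$, and is non-empty.
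\end{enumerate}
\end{corollary}
\begin{proof}
In the first case satisfiability is decidable, because the theory of the real field is decidable \cite{Tar51}. In the second it is in {\bf NP}, by \cite[Section~5]{HJK}.
\end{proof}

The first case covers the discs of the introduction. It also covers the interval and duration calculus INDU and the dipole calculi discussed in \cite[Section~1.1]{HJK}. The second shows that qualitative satisfiability over a finite algebra is a special case of strong satisfiability over a finite algebra.

\begin{remark}\label{rem:top}
Theorem~\ref{thm:embed} becomes false if we require $h(1)=1$. Consider the herd on $\mathbb Z$ whose atoms are equality, the successor relation $s$, its converse, and the set of remaining pairs. Satisfiability in this herd is decidable. Suppose that $h$ is as in the theorem and $h(1)=1$. The network consisting of an $s$-path of length $n$, with other labels $1$, is satisfiable. So $\B$ has a strong representation and $h(s)^n\neq0$. Two $s$-paths of different lengths $m,n$ with the same ends form an unsatisfiable network, so $h(s)^m\cdot h(s)^n=0$. Hence $\B$ is infinite.
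\end{remark}

\section{Network Satisfaction Problem for subclasses}\label{sec:nsp}

\begin{definition}
A \emph{subclass} of a finite relation algebra $\B$ is a set $S\subseteq\B$ that contains $1$ and $1'$ and is closed under converse, $\cdot$ and $\comp$. The problem $\Sat(S)$ is to decide whether a network with all its labels in $S$ is strongly satisfiable.
\end{definition}

Theorem~\ref{thm:embed} alone does not determine the complexity of such a problem. When the label $1$ is allowed, the constrained pairs of a network may form exponentially many maximal cliques. We use Theorem~\ref{thm:cliques}\eqref{k:gate} to arrange that only polynomially many cliques matter.

\begin{theorem}\label{thm:subclass}
For every co-r.e.\ language $L\subseteq\{\mathsf 0,\mathsf 1\}^*$ there is a subclass $S$ of a finite, integral, strongly representable relation algebra such that
\begin{enumerate}
\item $L$ is polynomial-time many-one reducible to $\Sat(S)$,
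\item there is a polynomial-time algorithm which, given an instance of $\Sat(S)$, either correctly rejects it, or outputs a list of words such that the instance is satisfiable if and only if all of them are in $L$.
\end{enumerate}
In particular, $\Sat(S)$ and $L$ are polynomial-time Turing equivalent.
\end{theorem}

\begin{proof}
Let $\Sigma=\{\mathsf 0,\mathsf 1,\#,p_1,\ldots,p_5\}$ and let $\Box$ be a further symbol. The atoms of $\A$ are $1'$ and the pairs $(\sigma,\sigma')\in(\Sigma\cup\{\Box\})^2$. Converse reverses a pair, and all triples of diversity atoms are consistent. We identify $\sigma\in\Sigma$ with the sum of the atoms whose first component is $\sigma$. These eight elements are pairwise disjoint. In an $\A$-graph, write $u\xrightarrow{\sigma}v$ if $\lambda(u,v)\le\sigma$.

For a tuple $\bar x=(x_1,\ldots,x_5)$ of points, put
\[
F(\bar x)=\{u : u\xrightarrow{p_i}x_i\text{ for }i=1,\ldots,5\}.
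\]
Let $W(\bar x)$ be the set of words $w\in\{\mathsf0,\mathsf1\}^*$ such that some directed walk inside $F(\bar x)$ is labelled $\#w\#$. Call $\bar x$ an \emph{anchor} if its entries form a clique. Call an $\A$-graph \emph{saturated} if every non-empty $F(\bar x)$ is a clique. Call it \emph{good} if
\[
|W(\bar x)|\le1\quad\text{and}\quad W(\bar x)\subseteq L\qquad\text{for every anchor }\bar x.
\]

Let $\K$ be the class of good finite complete $\A$-graphs. It is co-r.e., since $L$ is. Let $G$ be the disjoint union of one copy of each finite good saturated $\A$-graph. Induced subgraphs of good graphs are good, so the cliques of $G$ are in $\K$. Every atom occurs in $G$, since in a graph with two points every $F(\bar x)$ is empty. Also $G$ is saturated. Take $\B$ and $h$ from Theorem~\ref{thm:cliques}; then $\B$ is integral. Let $S$ be the subclass generated by the elements $1$, $1'$ and $h(\sigma)$, for $\sigma\in\Sigma$, of $\B$.

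For every strong representation $\theta$, the graph $G(\theta)$ is saturated by Theorem~\ref{thm:cliques}\eqref{k:gate}. It is also good. A failure would be witnessed by an anchor $\bar x$ and one or two walks in $F(\bar x)$. By saturation their points would form a finite clique outside $\K$, contrary to Theorem~\ref{thm:cliques}\eqref{k:all}.

We now describe the algorithm. Fix, for each of the finitely many elements of $S$, a term expressing it in the generators. Given a network, expand each label according to its term, introducing a fresh node for each composition. This produces, in polynomial time, a set of constraints by generators that is satisfiable in the same strong representations. Discard the constraints $1$ and identify nodes joined by $1'$. Reject if some $h(\sigma)$ is imposed on a loop, or if two different elements $h(\sigma)$ are imposed on one ordered pair.

Otherwise form an $\A$-graph $H$ on the remaining nodes. Label loops by $1'$. For $u\neq v$, define $\lambda(u,v)$ if there is a constraint on $(u,v)$ or $(v,u)$. It is the pair of symbols imposed in the two directions, with $\Box$ for a missing one. Then give the label $(\Box,\Box)$ to every unlabelled pair that lies in some $F(\bar x)$. This adds no arrows, so $H$ is saturated.

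We claim that the constraints are satisfiable if and only if $H$ is good. If $H$ is good then it has a copy in $G$, which gives a solution in $\theta_0$. Conversely, let $f$ be a solution in a strong representation $\theta$. Then $f\colon H\to G(\theta)$ preserves arrows, so it maps $F(\bar x)$ into $F(f(\bar x))$, and $W(\bar x)\subseteq W(f(\bar x))$. It takes labelled pairs to labelled pairs; for those labelled $(\Box,\Box)$ this follows from saturation of $G(\theta)$. So it takes anchors to anchors. Since $G(\theta)$ is good, so is $H$.

There are at most $|H|^5$ anchors. For each, $W(\bar x)$ is the language of a non-deterministic finite automaton on the states $F(\bar x)$. Its initial states are the targets of $\#$-arrows within $F(\bar x)$, and its final states are their sources. If the language is non-empty, breadth-first search finds a shortest word $w$ in it. We test whether there is any other word by taking the product with a deterministic automaton for the complement of $\{w\}$. If there is, reject; if not, add $w$ to the list. This proves the second assertion.

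For the first, let $w$ have length $n$. Take a path $u_0,\ldots,u_{n+2}$ whose edges are labelled by the images under $h$ of the letters of $\#w\#$. Add nodes $x_1,\ldots,x_5$. Label each $(u_j,x_i)$ by $h(p_i)$, each $(x_i,x_j)$ with $i<j$ by $h(\mathsf0)$, and all other pairs by $1$. In the resulting graph $H$, the only tuple with non-empty $F(\bar x)$ is $\bar x=(x_1,\ldots,x_5)$. It is an anchor and $W(\bar x)=\{w\}$. By the claim, the network is satisfiable if and only if $w\in L$.
\end{proof}

By Lemma~\ref{lem:core}, every problem $\Sat(S)$ is co-r.e. So the theorem accounts for all the polynomial-time Turing degrees that can occur. The proof also shows that every satisfiable instance is satisfiable in $\theta_0$, so the same degrees arise if the strong representation is fixed.

\begin{corollary}
There are subclasses of finite integral relation algebras whose satisfiability problems are {\bf PSPACE}-complete, {\bf EXPTIME}-complete, and of any given recursively enumerable Turing degree. If ${\bf P}\ne{\bf NP}$, there is one whose satisfiability problem is in {\bf NP} but is neither in {\bf P} nor {\bf NP-complete}.
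\end{corollary}
\begin{proof}
For the first sentence, take $L$ to be a complete language, or the complement of a recursively enumerable set of the given degree. If ${\bf P}\ne{\bf NP}$, Ladner's theorem \cite{Lad75} gives $L\in{\bf NP}\setminus{\bf P}$ that is not {\bf NP}-hard under polynomial-time Turing reductions. Then $\Sat(S)$ is neither in {\bf P} nor {\bf NP}-hard. It is in {\bf NP}, because we can guess a certificate for each word on the list.
\end{proof}

\section{Conclusion}
Weak composition is used because the relations that matter in an application are seldom closed under true composition, and closing them may produce infinitely many. We have seen that, for the purpose of specifying which networks are satisfiable, finite relation algebras are nevertheless sufficient. If we may enlarge the domain and add relations outside the old universal relation, the only requirement is that the unsatisfiable networks be recursively enumerable. This is a statement about expressive power. It gives no faster algorithm for any calculus, and our proof does not compute the table of $\B$ from the enumeration algorithm.

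We have not determined the complexity of satisfiability over the whole of $\B$. A network using the new atoms can describe a machine part of the way through a run, and our reductions do not cover such networks. So the results here do not decide whether the full network satisfaction problem of a finite algebra, strong or qualitative, can be {\bf NP}-intermediate. It would also be interesting to know when the map of Theorem~\ref{thm:embed} can preserve the top element. The obstacle in Remark~\ref{rem:top} disappears when the fixed representation is itself strong, and we do not know whether any other obstacle remains.

\end{document}
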